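\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{reduction}{Reduction}

\newcommand{\PWPC}{\textup{PW-PC}}
\newcommand{\PWUC}{\textup{PW-UC}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}

\title{The Complexity of Possible Winners on Unanimous Partial Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Possible Winner} (PW) problem asks whether incomplete votes can be completed so that a given candidate wins. Chakraborty and Kolaitis proved that, for every pure positional scoring rule except plurality and veto, PW is NP-complete on partial chains, that is, when each voter ranks a subset of the candidates. We ask whether this hardness requires the voters to disagree. A profile of partial chains is \emph{unanimous} if all its chains are restrictions of one total order. We prove that PW is NP-complete on unanimous profiles for every pure rule with a bounded number of score values, except plurality and veto, and also for the Borda count. We then construct a pure rule, with scores at most quadratic in the number of candidates, for which PW is NP-complete even when the profile is unanimous and each voter ranks at most two candidates. The number two is optimal. For the Borda count, by contrast, PW is in P on chains of any fixed length. The unanimous case remains open for other rules with unboundedly many score values.
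\end{abstract}

\section{Introduction}

Voters are often unable to rank all the candidates in an election. Konczak and Lang \cite{KL} call a candidate a \emph{possible winner} if the voters' partial orders can be extended to total orders under which the candidate wins. The associated decision problem PW is in P for plurality and veto, and it is NP-complete for every other pure positional scoring rule \cite{KL,XC,BD,BR}.

Later work examined how simple the hard instances can be. Dey and Misra \cite{DM} bounded the number of undetermined pairs in a vote. Kenig \cite{Ken} considered partitioned preferences. Chevaleyre et al.\ \cite{CLMMX} studied elections in which new candidates arrive after the votes are cast. Closest to our work, Chakraborty and Kolaitis \cite{CK} considered \emph{partial chains}, in which a voter ranks the candidates she knows (for instance, the movies she has seen) and omits the others. They showed that the classification for arbitrary partial orders also holds for partial chains.

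All these restrictions leave the voters free to contradict one another, and the standard reductions rely on this freedom. They encode a combinatorial problem in some incomplete votes and then add many different total orders, which give each candidate a prescribed score \cite{BD,DM,Ken,CK}. It is therefore unclear whether incomplete knowledge is enough to cause hardness, or whether conflict is needed as well.

To separate the two, suppose that all reported rankings are consistent with one total order. The voters then differ only in which candidates they have ranked. We call such a profile \emph{unanimous}. As usual, a completion may place an omitted candidate anywhere. The standard way of prescribing scores is no longer available, because a unanimous profile contains at most one distinct total order, and every other vote brings new choices with it.

\paragraph{Summary of results}
Our main result is that the classification of \cite{CK} holds on unanimous profiles for all \emph{bounded} pure rules, i.e., those with a bounded number of score values (Theorem~\ref{thm:bounded}). These include $t$-approval, $t$-veto, $(2,1,\ldots,1,0)$, and all rules that award fixed points to a fixed number of top positions. We also prove NP-completeness on unanimous profiles for the Borda count (Theorem~\ref{thm:borda}).

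We then ask how little the voters need to report. In \cite{CK}, each chain omits at most two candidates. We give an explicit pure rule for which PW is NP-complete on unanimous profiles in which each chain \emph{contains} at most two candidates (Theorem~\ref{thm:pairs}). This cannot be improved, since with chains of one candidate everybody is a possible winner. Nor does it extend to all rules covered by \cite{CK}, unless $\mathrm{P}=\mathrm{NP}$: the Borda count is tractable on chains of any fixed length (Proposition~\ref{prop:short}). We do not classify the remaining unbounded rules.

\section{Preliminaries and Earlier Work}

\paragraph{Voting profiles}
Let $C$ be a set of $m$ candidates. A \emph{partial chain} is a total order on a non-empty subset of $C$; it \emph{omits} the other candidates. A \emph{completion} of a chain is a total order on $C$ that extends it. A \emph{profile} is a list of chains, also called votes, and it is completed by completing each vote independently. Position $1$ is the most preferred position.

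\paragraph{Voting rules}
A \emph{positional scoring rule} gives, for each $m\ge2$, a vector of integers $s_1\ge\cdots\ge s_m$ with $s_1>s_m$, computable in time polynomial in $m$. A candidate scores $s_j$ in a total order in which it has position $j$. The \emph{winners} are the candidates with the largest total score, so ties are allowed. Adding a constant to all score values does not change the winners.

A rule is \emph{pure} if each vector arises from the previous one by inserting one entry. Following \cite{CK}, a pure rule is \emph{bounded} if, for some $p$, all its sufficiently long vectors have exactly $p$ distinct values. By purity, these values are eventually the same for all $m$. Up to shifting and scaling, plurality is $(1,0,\ldots,0)$, veto is $(1,\ldots,1,0)$, and the Borda count is $(m-1,\ldots,1,0)$.

\paragraph{Possible winners}
The problem \PWPC\ w.r.t.\ a rule $r$ asks, given $C$, a profile of partial chains, and $c\in C$, whether $c$ is a winner in some completion. It belongs to NP, as do all its restrictions considered here.

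\begin{theorem}[\cite{CK}]\label{thm:ck}
Let $r$ be a pure positional scoring rule. Then \PWPC\ w.r.t.\ $r$ is in \textup{P} if $r$ is plurality or veto, and it is \textup{NP}-complete otherwise.
\end{theorem}

\section{Complexity of PW on Unanimous Partial Chains}

\begin{definition}
A profile of partial chains is \emph{unanimous} if there is a total order $\pi$ on $C$ of which every chain is a restriction. We write \PWUC\ for \PWPC\ restricted to unanimous profiles.
\end{definition}

Equivalently, the union of the chains is acyclic. Once $\pi$ is fixed, a vote is specified by the candidates it omits.

\begin{theorem}\label{thm:bounded}
If $r$ is a bounded pure positional scoring rule other than plurality and veto, then \PWUC\ w.r.t.\ $r$ is \textup{NP}-complete.
\end{theorem}

Together with Theorem~\ref{thm:ck}, this gives the following.

\begin{corollary}[Classification for bounded rules]
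For a bounded pure rule $r$, the problem \PWUC\ is in \textup{P} if $r$ is plurality or veto, and it is \textup{NP}-complete otherwise.
\end{corollary}

\subsection{Proof outline of Theorem~\ref{thm:bounded}}

Fix $r$ as in the theorem. There is an $m_0$ such that all vectors of length at least $m_0$ have the same $p$ values and none of them is a plurality or veto vector. Indeed, if infinitely many vectors had one of these two shapes, then by purity all of them would. Let $\sigma$ be the difference between the largest and the smallest of the $p$ values, and let $u=\sigma!$. Constants hidden in $O(\cdot)$ depend only on $r$.

\paragraph{NP-complete problem used}
An instance of \textsc{3-Dimensional Matching} (3DM) \cite{GJ} consists of disjoint sets $X,Y,Z$ of size $q$ and triples $S_i=(x_i,y_i,z_i)\in X\times Y\times Z$, $1\le i\le t$. The question is whether there is a \emph{perfect matching}, i.e., a set of $q$ triples that cover all elements. Subscripts refer to triples, so $x_i=x_j$ is possible. We allow repeated triples, and we write $d(v)$ for the number of triples that contain $v$. We may assume that
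\begin{equation}\label{eq:normal}
u\mid q,\qquad d(v)\ge1,\qquad d(v)\equiv1\pmod u\quad\text{for every element }v.
\end{equation}
To arrange this, first add fewer than $u$ disjoint triples of new elements, so that $u\mid q$. Next, solve the congruences $\sum_{i:\,v\in S_i}n_i\equiv1\pmod u$, one for each element $v$; this takes polynomial time \cite{KB}. A perfect matching yields a solution. Hence, if there is no solution, or if some element lies in no triple, we output a fixed negative instance of \PWUC. Otherwise, we take a solution with $1\le n_i\le u$ and replace each $S_i$ by $n_i$ copies.

\paragraph{Grouping of the scoring vectors}
A \emph{block} is a maximal interval of positions with equal score values.

\begin{proposition}\label{prop:block}
Let $K\ge1$. A vector with $p$ values and length $m\ge(K+1)^p$ has a block whose length $L$ satisfies $L\ge K(f+1)$, where $f$ is the number of positions before the block.
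\end{proposition}
\begin{proof}
Otherwise, $f+L+1<(K+1)(f+1)$ for each block. Applying this to the $p$ blocks in turn gives $m+1<(K+1)^p$.
\end{proof}

Let $K$ be a sufficiently large constant multiple of $t^2$, let $m=\max\{m_0,(K+1)^p\}$, and fix a block as in Proposition~\ref{prop:block}. Let $l=m-f-L$. We shift the score values so that this block has value zero:
\[
(\ \underbrace{s_1,\ldots,s_f}_{f\text{ positive values}},\ \underbrace{0,\ldots,0}_{L},\ \underbrace{s_{f+L+1},\ldots,s_m}_{l\text{ negative values}}\ ).
\]
Every non-zero value now divides $u$. We call the first $f$ positions the \emph{head}, and we put $s_0=0$. Since the vector is not constant, plurality, or veto, exactly one of the following cases holds:
\[
l\ge3;\qquad l=2;\qquad l=1\text{ and }f\ge1;\qquad l=0\text{ and }f\ge2.
\]

\paragraph{Main steps}
In each case, we encode the 3DM instance by a profile $\bP$ of restrictions of an order $\pi$, together with a \emph{cap} $\mu(x)$ for each candidate $x$ in a set $A$ of \emph{active} candidates. Caps play the role of the maximum partial scores of Betzler and Dorn \cite{BD}, and we also use their tightness argument. The new ingredient is Lemma~\ref{lem:caps}, which enforces the caps by further restrictions of $\pi$.

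Besides $A$, there is the distinguished candidate $c$. If $f\ge1$, there are also a \emph{guard} $g$ and a supply of \emph{helpers}. The remaining candidates are \emph{dummies}. The \emph{front} consists of the first $f+L$ candidates of $\pi$. All four reductions obey the following conventions.
\begin{enumerate}
\item[(C1)] The active candidates are in the front. Each cap is an integer combination of $s_f$ and $s_m$, and $|\mu(x)|\le\sigma|\bP|$. Note that every multiple of $u$ is such a combination.
\item[(C2)] If $f=0$, then $c$ has position $L+1$ in $\pi$.
\item[(C3)] If $f\ge1$, then $g$ is first in $\pi$, and $c$ and the helpers are in the front. At least $f$ dummies precede $c$ and are never omitted. Each helper is omitted from at most one vote. Every chain of $\bP$ contains $c$, and $g$ scores at least $0$ in each of its completions.
\end{enumerate}
Where a reduction does not specify $\pi$, it is chosen arbitrarily subject to these conventions.

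We will use two observations. First, $c$ scores at most $0$ in every vote if $f=0$, and in every vote that contains $c$ if $f\ge1$. Second:
\begin{itemize}
\item[($*$)] If a vote omits only front candidates, then each front candidate it contains scores at least $0$ in every completion.
\end{itemize}
This holds because only front candidates can be placed above such a candidate.

A completion of $\bP$ \emph{respects the caps} if each $x\in A$ has total score at most $\mu(x)$ and, when $f\ge1$, the guard scores $0$ in every vote.

\begin{lemma}\label{lem:caps}
Under \textup{(C1)--(C3)}, one can construct in polynomial time a profile $\bQ$ of restrictions of $\pi$ with the following properties.
\begin{enumerate}
\item If $c$ is a possible winner of $\bP\cup\bQ$, then some completion of $\bP$ respects the caps.
\item If some completion of $\bP$ respects the caps and gives $c$ score $0$ in every vote, then $c$ is a possible winner of $\bP\cup\bQ$.
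\end{enumerate}
If $f\ge1$, then $\bQ$ has $O(|A|\,|\bP|)$ votes, each of which uses up at most $f$ helpers.
\end{lemma}

\begin{proof}
Let $N=u(|\bP|+1)$. Note that $N>\sigma|\bP|$.

\emph{Case $f=0$.} Put $\Gamma=Ns_{L+1}$, and give each dummy in the front the cap $0$. For each front candidate $x$, let $n_x=(\Gamma-\mu(x))/s_m$. This is a non-negative integer, because $s_m$ divides $N$ and $\mu(x)$, and $\Gamma\le-N\le\mu(x)$. The profile $\bQ$ consists of $N$ copies of $\pi$ and, for each front candidate $x$, of $n_x$ votes that omit only $x$.

In every completion of $\bP\cup\bQ$, the total score of $c$ is at most $\Gamma$. By ($*$), a front candidate $x$ scores at least $n_xs_m=\Gamma-\mu(x)$ in $\bQ$. This proves the first property.

For the second, place the omitted candidate last in each incomplete vote of $\bQ$. This moves $c$ to position $L$, so its total score is $\Gamma$. Each front candidate has total score at most $\Gamma$. A candidate that follows $c$ in $\pi$ scores no more than $c$ in any vote. Thus $c$ wins.

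\emph{Case $f\ge1$.} Put $\Gamma=Ns_1$, which is a multiple of $s_f$. For $x\in A$, use (C1) to choose $0\le n'_x<s_f$ such that $s_f$ divides $\mu(x)+n'_xs_m$. Let
\[
n_x=(\Gamma-\mu(x)-n'_xs_m)/s_f .
\]
This is a non-negative integer of size $O(|\bP|)$. The profile $\bQ$ consists of
\begin{enumerate}
\item[(a)] $N$ votes that omit $c$ and $f-1$ helpers;
\item[(b)] $\Gamma/s_f$ votes that omit $f-1$ helpers;
\item[(c)] for each $x\in A$, $n_x$ votes that omit $x$ and $f-1$ helpers;
\item[(d)] for each $x\in A$, $n'_x$ votes that omit $x$ and $f$ helpers.
\end{enumerate}

Consider a completion in which $c$ wins. Only votes of type (a) can give $c$ a positive score, so its total is at most $\Gamma$. In a vote of type (b), at most $f-1$ candidates precede $g$. Hence $g$ collects at least $\Gamma$ from these votes. By ($*$) and (C3), $g$ never has a negative score, so it scores $0$ in all other votes.

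In a vote of type (c), this means that all $f$ omitted candidates precede $g$. They fill the head, and so $x$ scores at least $s_f$. With ($*$), it follows that each $x\in A$ scores at least $n_xs_f+n'_xs_m=\Gamma-\mu(x)$ in $\bQ$. This proves the first property.

For the second, complete $\bQ$ as follows. In type (a), put $c$ first and the omitted helpers next. In the other types, put the omitted helpers first; put $x$ in position $f$ in type (c), and last in type (d). Then $c$ and $g$ have total score $\Gamma$, and each active candidate has at most $\Gamma$. Any other candidate has a positive score in at most one vote of $\bQ$, so its total is at most $(|\bP|+1)s_1\le\Gamma$. Thus $c$ wins.
\end{proof}

Each reduction below has $|A|=O(t)$ and $|\bP|=O(t)$. If $f\ge1$, we therefore need $O(t^2)\cdot f$ helpers, where the constant does not depend on $K$. Since $L\ge K(f+1)$, our choice of $K$ leaves enough room in the front. The conditions on the caps in (C1) follow in each case from \eqref{eq:normal}.

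We call a reduction \emph{correct} if both of the following hold.
\begin{itemize}
\item Every completion of $\bP$ that respects the caps yields a perfect matching.
\item Every perfect matching yields a completion of $\bP$ that respects the caps and gives $c$ score $0$ in every vote.
\end{itemize}
By Lemma~\ref{lem:caps}, it remains to give a correct reduction for each of the four cases.

\subsection{Hardness of \PWUC\ when $l\ge3$}

In this case, one candidate loses points only if three omitted candidates are all placed above it. Pushing a candidate down by three insertions is also how new candidates act on approval scores in \cite{CLMMX}.

\begin{reduction}\label{red:A}
Let $A=X\cup Y\cup Z\cup\{e\}$, where $e$ has position $f+L$ in $\pi$. Let $o$ be the next candidate in $\pi$; thus $o=c$ if $f=0$, and $o$ is a dummy otherwise. For each triple $S_i$, the vote $P_i$ omits $x_i,y_i,z_i,o$, and $f$ helpers. For $x\in X$, $y\in Y$, and $z\in Z$, the caps are
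\[
\mu(e)=qs_{f+L+1},\quad \mu(x)=(d(x)-1)s_m,\quad \mu(y)=(d(y)-1)s_{m-1},\quad \mu(z)=(d(z)-1)s_{m-2}.
\]
\end{reduction}

Only $o$ and front candidates can precede $e$ in a completion. Hence $e$ has position at most $f+L+1$, and every candidate above $e$ scores at least $0$. In particular, the guard satisfies (C3).

\begin{lemma}\label{lem:A}
Reduction~\ref{red:A} is correct.
\end{lemma}
\begin{proof}
Take a completion that respects the caps. Call $S_i$ \emph{selected} if $e$ has position $f+L+1$ in the completion of $P_i$. In that case, all omitted candidates precede $e$. So an element can have a negative score only in the votes of the unselected triples that contain it.

The cap of $e$ forces at least $q$ selected triples. The cap of $x\in X$ allows at most one selected triple to contain $x$. Therefore, exactly $q$ triples are selected, each $x$ lies in exactly one of them, and $x_i$ scores $s_m$ whenever $S_i$ is unselected.

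Consequently, $y_i$ scores at least $s_{m-1}$ whenever $S_i$ is unselected. Since $s_{m-1}<0$, the same argument shows that each $y$ lies in exactly one selected triple, and that $y_i$ scores $s_{m-1}$ whenever $S_i$ is unselected. Since $s_{m-2}<0$, the argument applies once more to $Z$. The selected triples form a perfect matching.

Conversely, take a perfect matching. In each vote, fill the head with the omitted helpers and put $o$ immediately before $e$. If $S_i$ is in the matching, put $x_i,y_i,z_i$ immediately before $o$. Otherwise, end the vote with $z_i\succ y_i\succ x_i$. Every cap is met exactly, and $c$ and the guard (if any) always score $0$.
\end{proof}

\subsection{Hardness of \PWUC\ when $l=2$}

Here each vote chooses between two pairs of candidates, as in the reduction for $2$-approval in \cite{CK}. Unanimity forces us to omit many further candidates, and the caps must keep them from interfering.

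\begin{reduction}\label{red:B}
Let $A=X\cup Y\cup Z\cup\{e\}$. The front of $\pi$ ends with $e$ followed by the elements of $X$. The vote $P_i$ omits $y_i$, $z_i$, $f$ helpers, and all candidates after $e$ except $x_i$. Thus it ends with $e\succ x_i$. The caps are
\[
\mu(e)=qs_{m-1},\quad \mu(x)=s_m,\quad \mu(y)=(d(y)-1)s_{m-1},\quad \mu(z)=(d(z)-1)s_m.
\]
\end{reduction}

A candidate that precedes $e$ in the chain cannot take either of the last two positions. In particular, the guard satisfies (C3).

\begin{lemma}\label{lem:B}
Reduction~\ref{red:B} is correct.
\end{lemma}
\begin{proof}
The caps add up to $t(s_{m-1}+s_m)$, which is the sum of all negative scores in the $t$ votes. Hence, in a completion that respects the caps, every cap is met exactly, the last two positions always hold active candidates, and no active candidate ever has a positive score.

Call $S_i$ \emph{selected} if $e$ has a negative score in $P_i$. The completion then ends with $e\succ x_i$. By the cap of $e$, exactly $q$ triples are selected. Their votes give $X$ a total of $qs_m$, which is the sum of its caps. So each $x$ lies in exactly one selected triple, and $X$ scores nothing in the other votes.

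If $S_i$ is unselected, the last two positions therefore hold elements of $Y\cup Z$. These must be omitted from $P_i$, so they are $y_i$ and $z_i$. To meet its cap, each $z$ needs at least $d(z)-1$ unselected triples. As $q$ triples are selected, each $z$ lies in exactly one of them and scores $s_m$ for each of its other triples. Then $y_i$ scores $s_{m-1}$ whenever $S_i$ is unselected, and so each $y$ also lies in exactly one selected triple.

Conversely, take a perfect matching. Fill each head with the omitted helpers. If $S_i$ is not in the matching, end the vote with $y_i\succ z_i$. Put all remaining omitted candidates immediately before $e$. Every cap is met exactly, and $c$ and the guard (if any) always score $0$.
\end{proof}

\subsection{Hardness of \PWUC\ when $l=1$ and $f\ge1$}

Put $a=s_f>0$ and $b=s_m<0$. For distinct active candidates $v_1,v_2,v_3$, let $\langle v_1,v_2,v_3\rangle$ denote a vote that omits these three and $f-1$ helpers. By ($*$), the guard and all other active candidates score at least $0$ in it.

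If the guard scores $0$, then one of $v_1,v_2,v_3$ is in the head. Their scores then add up to at least $a+b$, with equality exactly when they are $a,0,b$ in some order. Each of the six orders can be realised while $c$, $g$, and all other active candidates score $0$.

We restrict these six orders to two that differ by a cyclic shift. The same two outcomes are used to encode a triple for partitioned and truncated votes in \cite{Ken,CK}.

\begin{reduction}\label{red:C}
The set $A$ consists of $X\cup Y\cup Z$ and, for each triple $S_i$, six new candidates $x'_i,y'_i,z'_i,x''_i,y''_i,z''_i$. For each $i$, the profile $\bP$ has a \emph{central} vote $\langle x'_i,y'_i,z'_i\rangle$ and three \emph{linking} votes
\[
\langle x_i,x'_i,x''_i\rangle,\qquad\langle y_i,y'_i,y''_i\rangle,\qquad\langle z_i,z'_i,z''_i\rangle.
\]
The caps are
\[
\begin{array}{lll}
\mu(x''_i)=0,&\quad\mu(x'_i)=a+b,&\quad\mu(x)=b+(d(x)-1)a,\\
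\mu(y''_i)=b,&\quad\mu(y'_i)=a,&\quad\mu(y)=a,\\
\mu(z''_i)=a,&\quad\mu(z'_i)=b,&\quad\mu(z)=(d(z)-1)b.
\end{array}
\]
\end{reduction}

\begin{lemma}\label{lem:C}
Reduction~\ref{red:C} is correct.
\end{lemma}
\begin{proof}
There are $4t$ votes, and the caps add up to $4t(a+b)$. Hence, in a completion that respects the caps, every cap is met exactly. Moreover, each vote gives $a,0,b$ to its three omitted active candidates and $0$ to the other active candidates.

Since $x''_i$ scores $0$, the candidates $x_i$ and $x'_i$ receive $a$ and $b$ in their linking vote, in some order. The total of $x'_i$ is $a+b$. Thus the central score of $x'_i$ lies in $\{a,b\}$ and equals the linking score of $x_i$. In the same way, the central scores of $y'_i$ and $z'_i$ lie in $\{a,0\}$ and $\{0,b\}$, and they equal the linking scores of $y_i$ and $z_i$.

The three central scores are distinct, so they are $(a,0,b)$ or $(b,a,0)$. Call $S_i$ \emph{selected} in the second case. An element meets its cap exactly if and only if it lies in exactly one selected triple. So the selected triples form a perfect matching.

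Conversely, use the central scores $(b,a,0)$ for the triples of a perfect matching and $(a,0,b)$ for the others, and complete the linking votes as just described. This meets every cap, and $c$ and $g$ always score $0$.
\end{proof}

\subsection{Hardness of \PWUC\ when $l=0$ and $f\ge2$}

Put $a=s_{f-1}$ and $b=s_f$, so that $a\ge b>0$. There are no negative scores, so the guard satisfies (C3). The construction mirrors Reduction~\ref{red:B}, with extra votes that make all caps multiples of $b$.

\begin{reduction}\label{red:D}
Let $A=X\cup Y\cup Z\cup\{e,e'\}$. The order $\pi$ begins with $g$, the elements of $X$, and $e$. The vote $P_i$ omits $g$, $X\setminus\{x_i\}$, $y_i$, $z_i$, and $f-2$ helpers. Thus it begins with $x_i\succ e$. For each $y\in Y$, the profile $\bP$ also has $u-1$ \emph{padding} votes that omit $y$, $e'$, and $f-2$ helpers. The caps are
\[
\mu(x)=(d(x)-1)a,\quad\mu(e)=(t-q)b,\quad\mu(y)=ua,\quad\mu(z)=b,\quad\mu(e')=q(u-1)b.
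\]
\end{reduction}

\begin{lemma}\label{lem:D}
Reduction~\ref{red:D} is correct.
\end{lemma}
\begin{proof}
Take a completion that respects the caps. The guard is never in the head, so in a padding vote both $y$ and $e'$ are there. In $P_i$, at least two head positions hold candidates other than the omitted helpers. If one of these is not active, then it belongs to the chain and follows $x_i$ and $e$, so these two are in the head as well.

Thus every vote gives the active candidates at least $a+b$ in total. The caps add up to $(t+q(u-1))(a+b)=|\bP|(a+b)$. Hence every cap is met exactly, and in every vote exactly two active candidates have positive scores, namely $a$ and $b$.

By its cap, $e'$ scores $b$ in every padding vote and $0$ elsewhere. So each $y$ scores $(u-1)a$ in the padding votes, and a total of $a$ in $P_1,\ldots,P_t$.

Call $S_i$ \emph{selected} if $e$ scores $0$ in $P_i$. If $S_i$ is unselected, then $x_i$ scores $a$ and $e$ scores $b$. By the cap of $e$, exactly $t-q$ triples are unselected. Their votes exhaust the caps of $X$, so each $x$ lies in exactly one selected triple. If $S_i$ is selected, then the two active candidates in the head belong to $Y\cup Z$ and precede $e$. They are therefore $y_i$ and $z_i$. Every element of $Y\cup Z$ has a positive total in $P_1,\ldots,P_t$, so the $q$ selected triples cover all elements.

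Conversely, take a perfect matching. Begin each vote with its omitted helpers. Continue with $y\succ e'$ in a padding vote, with $y_i\succ z_i$ if $S_i$ is in the matching, and with $x_i\succ e$ otherwise. Put the remaining omitted candidates last. Every cap is met exactly, and $c$ and $g$ always score $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The number $m$ is polynomial in $t$. We compute the scoring vector and the block, apply the reduction for the case at hand, and add the profile $\bQ$ of Lemma~\ref{lem:caps}. Every vote is a restriction of $\pi$. By Lemmas~\ref{lem:caps}--\ref{lem:D}, candidate $c$ is a possible winner if and only if there is a perfect matching.
\end{proof}

\section{Beyond Bounded Rules}

The preceding reductions need a long block of equal score values. We now turn to two rules whose score values are all distinct. Write $m=n+1$. Both rules have vectors of the form
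\[
(W,\ n-1,\ n-2,\ \ldots,\ 1,\ 0),\qquad W\ge n.
\]
The Borda count has $W=n$.

\begin{definition}
The rule $B^*$ takes $W$ to be the least term that is at least $n$ in the sequence $1,2,4,16,256,\ldots$, where each term after $2$ is the square of the previous one.
\end{definition}

Thus $B^*$ is the Borda count with a bonus for first place. Its first vectors are $(1,0)$, $(2,1,0)$, $(4,2,1,0)$, $(4,3,2,1,0)$, and $(16,4,3,2,1,0)$, and its scores are at most $n^2$. The rule is pure: the next vector is obtained by inserting $n$ if $W>n$, and by inserting a new first entry if $W=n$.

\begin{theorem}\label{thm:borda}
\PWUC\ w.r.t.\ the Borda count is \textup{NP}-complete.
\end{theorem}

\begin{theorem}\label{thm:pairs}
\PWUC\ w.r.t.\ $B^*$ is \textup{NP}-complete, even if every chain contains at most two candidates.
\end{theorem}

We reduce from \textsc{Permutation Sum}: given integers $h_1,\ldots,h_q\in[2,2q]$ with sum $q(q+1)$, are there permutations $\varphi,\psi$ of $\{1,\ldots,q\}$ such that $\varphi(k)+\psi(k)=h_k$ for all $k$? This problem is NP-complete by a result of Yu, Hoogeveen, and Lenstra \cite{YHL}. It was used earlier for coalitional manipulation of the Borda count \cite{BNW,DKNW}.

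\subsection{Optimal completions}

Let $n\ge6q$. The candidates are $1,\ldots,n$ and $c$, and $\pi$ is the order $n\succ n-1\succ\cdots\succ1\succ c$. The \emph{lead} of a candidate is its score minus the score of $c$. The leads of $1,\ldots,n$ form the \emph{lead vector}. We write $\chi_j$ for the $j$th unit vector.

\begin{definition}
A completion of a chain is \emph{optimal} if it maximises the score of $c$ and, subject to this, minimises $\sum_{j=1}^n j\cdot\mathrm{score}(j)$. A chain is \emph{rigid} if it has just one optimal completion. The lead vector of a rigid chain is the lead vector of that completion.
\end{definition}

A chain with one candidate is rigid. Its optimal completion is $c\succ1\succ\cdots\succ n$, and its lead vector $\beta$ is given by $\beta(j)=n-j-W$.

\begin{proposition}\label{prop:pair}
Let $1\le i<j\le n$.
\begin{enumerate}
\item If $j=i+1$, then the chain $j\succ i$ is rigid and has lead vector $\beta+\chi_{i+1}-\chi_i$.
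\item If $k=(i+j)/2$ is an integer, then $j\succ i$ has exactly two optimal completions, a \emph{low} one and a \emph{high} one. The lead vector of the high one minus that of the low one is $2\chi_k-\chi_i-\chi_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
An optimal completion puts $c$ first. The score of any other candidate is then the number of candidates below it. Call a pair $v>v'$ \emph{inverted} if $v$ is placed above $v'$. Up to an additive constant, the quantity to be minimised is the sum of $v-v'$ over all inverted pairs.

The pair $j,i$ is inverted. Each $v$ with $i<v<j$ is above $i$ or below $j$, and so it contributes at least $\min\{v-i,j-v\}$. The resulting lower bound is attained if and only if each such $v$ is inverted with exactly one of $i$ and $j$, this one is nearest to $v$, and no further pair is inverted.

Therefore, the optimal completions list the candidates other than $i,j$ in increasing order and insert $j\succ i$ consecutively at the midpoint $(i+j)/2$. For $j=i+1$ this gives one order. In the second case it gives two, which contain $j\succ i\succ k$ (low) and $k\succ j\succ i$ (high) in the same three positions.
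\end{proof}

\begin{reduction}\label{red:E}
For all $1\le i,j\le q$, the profile $\bP$ contains the chain $(4q+2j)\succ 2i$, whose midpoint is $2q+i+j$. Put
\[
\theta=2\sum_{k=1}^q\chi_{2q+h_k}-\sum_{i=1}^q\chi_{2i}-\sum_{j=1}^q\chi_{4q+2j}.
\]
Let $\lambda$ be the sum of the lead vectors of the $q^2$ low completions, and let $\gamma=\lambda+\theta-q^2\beta$.
\end{reduction}

We have $\sum_j\theta(j)=0$ and, since $\sum_kh_k=q(q+1)$, also $\sum_jj\,\theta(j)=0$. All completions with $c$ first have the same sum of leads, so $\sum_j\gamma(j)=0$. The number $G=\sum_j|\gamma(j)|$ is polynomial in $n$. The next lemma takes the place of Lemma~\ref{lem:caps}.

\begin{lemma}\label{lem:fill}
Let $\bR$ be a profile of rigid restrictions of $\pi$ with total lead vector $\rho$, and let $N$ be an integer. Put $w=\rho+N\beta+\gamma$ and $U_j=w(1)+\cdots+w(j)$. Suppose that
\[
U_n=0,\qquad U_j\ge0\ \text{ for all }j,\qquad \sum_jU_j\le N-q^2 .
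\]
Form a profile from $\bP$, $\bR$, $U_j$ copies of the chain $(j+1)\succ j$ for each $j<n$, and $N-q^2-\sum_jU_j$ chains with one candidate. This profile is unanimous, and $c$ is a possible winner of it if and only if the \textsc{Permutation Sum} instance is positive.
\end{lemma}
\begin{proof}
All the chains are restrictions of $\pi$, and those outside $\bP$ are rigid. Since $\sum_{j<n}U_j(\chi_{j+1}-\chi_j)=-w$, the lead vectors of the chains outside $\bP$ add up to
\[
\rho+(N-q^2)\beta-w=-\lambda-\theta .
\]
Complete all votes optimally, and let $E$ be the set of pairs $(i,j)$ for which the high completion is used. The total lead vector is
\begin{equation}\label{eq:lead}
\sum_{(i,j)\in E}\bigl(2\chi_{2q+i+j}-\chi_{2i}-\chi_{4q+2j}\bigr)-\theta .
\end{equation}
The indices $2i$, $2q+i+j$, and $4q+2j$ lie in three disjoint ranges. So \eqref{eq:lead} is zero if and only if $E$ uses each $i$ once, uses each $j$ once, and has $h_1,\ldots,h_q$ as its multiset of sums. Such an $E$ exists exactly when the instance is positive. In that case all candidates tie, and $c$ wins.

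Conversely, take any completion in which $c$ wins. In a single vote, the sum of the leads is a constant minus $m$ times the score of $c$, so optimal completions minimise it. The coordinates of \eqref{eq:lead} add up to $0$ for every $E$. Hence the total leads in our completion add up to at least $0$. None of them is positive, so all are $0$, and $c$ has its maximum score in every vote.

In particular, the weighted sum $\sum_jj\cdot\mathrm{lead}(j)$ is $0$. The weighted sum of \eqref{eq:lead} is also $0$, and this is the minimum among completions that maximise the score of $c$ in every vote. Therefore every vote is completed optimally, and \eqref{eq:lead} is zero for some $E$.
\end{proof}

\subsection{Hardness of \PWUC\ w.r.t.\ the Borda count}

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
Take $n=6q$. Here $\beta(j)=-j$, and the vote $\pi$ has lead vector $-\beta$. The chain that omits only $n$ is rigid, since $n$ must go last; its lead vector is $(1,2,\ldots,n-1,-1)$. The chain $1\succ c$ is rigid, with optimal completion $1\succ c\succ2\succ\cdots\succ n$ and lead vector $(1,-1,-2,\ldots,1-n)$. These two vectors add up to
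\[
\eta=(2,1,\ldots,1,-n).
\]
The coordinates of $\eta$ add up to $0$, and each shorter non-empty prefix has sum at least $1$. Hence the prefix sums $U_j$ of $G\eta+\gamma$ are non-negative, and $U_n=0$.

Put $N=q^2+\sum_jU_j$. Let $\bR$ consist of $G$ copies of each of the two chains and $N$ copies of $\pi$. Then $\rho+N\beta+\gamma=G\eta+\gamma$, so Lemma~\ref{lem:fill} applies. The profile is constructed in polynomial time.
\end{proof}

\subsection{Hardness of \PWUC\ with one comparison per voter}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $n-1$ be the least term that is at least $6q$ in the sequence defining $B^*$. Then $7\le n\le36q^2+1$ and $W=(n-1)^2$. In Lemma~\ref{lem:fill}, all chains outside $\bR$ have at most two candidates. We build $\bR$ from the chains $i\succ c$.

The chain $i\succ c$ is rigid: its optimal completion has $i$ first, $c$ second, and the others in increasing order. The lead of $j$ is $-j$ if $j<i$, it is $W-n+1$ if $j=i$, and it is $1-j$ if $j>i$. For every $i$, these leads add up to
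\[
D_1=W-\tfrac12(n-1)(n+2),
\]
which is a positive integer because $n>4$. This is where the bonus is needed. The coordinates of $\beta$ add up to $-D_2$, where $D_2=nW-\tfrac12n(n-1)>0$. Put
\[
H=nW+G+q^2,\qquad N=HD_1,\qquad M=HD_2 .
\]

We will take $p_i$ copies of $i\succ c$, where $p_1+\cdots+p_n=M$. For now, the $p_i$ may be any integers with this sum. Write $r_j=M-p_1-\cdots-p_j$. The vector $w=\rho+N\beta+\gamma$ is given by
\begin{equation}\label{eq:w}
w(j)=(p_j-N)(W-n+j)-(j-1)M-r_j+\gamma(j),
\end{equation}
and $U_n=MD_1-ND_2=0$.

For $j<n$, the value $U_j$ depends only on $p_1,\ldots,p_j$. It is an affine function of $p_j$ with slope $W-n+j+1\in[1,W]$. We can therefore choose $p_1,\ldots,p_{n-1}$ in turn so that $0\le U_j<W$, and then put $p_n=r_{n-1}$. This gives $|w(j)|<W$ for all $j$, and $\sum_jU_j<nW\le N-q^2$.

It remains to check that the $p_j$ are non-negative. We use downward induction, starting from $r_n=0$. If $r_j\ge0$, then \eqref{eq:w} gives
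\[
(p_j-N)(W-n+j)\ge w(j)-\gamma(j)\ge-W-G .
\]
As $W-n+j\ge1$, it follows that $p_j\ge N-W-G\ge0$, and so $r_{j-1}=r_j+p_j\ge0$.

Thus $\bR$ is a profile, and Lemma~\ref{lem:fill} applies. There are $M+N$ votes in all, which is polynomial in $q$.
\end{proof}

\subsection{Short chains and the Borda count}

If no chain contains two candidates, then $c$ can be placed first in every vote. So the length bound in Theorem~\ref{thm:pairs} is optimal. We finish by showing that the bonus in that theorem cannot be dropped, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:short}
For every fixed $k$, \PWPC\ w.r.t.\ the Borda count is in \textup{P} on profiles in which every chain contains at most $k$ candidates.
\end{proposition}
\begin{proof}
Moving an omitted candidate from above $c$ to just below $c$ increases no lead; a similar observation for new candidates appears in \cite{CLMMX}. If $c$ is omitted, moving it to the top increases no lead either. So it suffices to consider completions in which $c$ is preceded only by its predecessors in the chain. In such a vote, the lead of a candidate $x\ne c$ is at most $k-1$ if $x$ precedes $c$ in the chain, and at most $-1$ otherwise.

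Let there be $v$ votes. A candidate that precedes $c$ in at most $v/k$ chains has total lead at most $0$. Fewer than $k^2$ candidates precede $c$ more often; call them \emph{critical}. For each vote, we list the possible lead vectors of the critical candidates by trying all positions for them and for the members of the chain. Sums of these vectors take at most $(2vm+1)^{k^2}$ values. Dynamic programming over the votes therefore decides in polynomial time whether all critical leads can be made non-positive.
\end{proof}

\section{Concluding Remarks}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Pure scoring rule & \PWPC\ \cite{CK} & \PWUC & \PWUC, length $\le2$\\
\midrule
Plurality and veto & P & P & P\\
All other bounded rules & NP-c & \textbf{NP-c} (Thm.~\ref{thm:bounded}) & ?\\
Borda count & NP-c & \textbf{NP-c} (Thm.~\ref{thm:borda}) & \textbf{P} (Prop.~\ref{prop:short})\\
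$B^*$ & NP-c & \textbf{NP-c} (Thm.~\ref{thm:pairs}) & \textbf{NP-c} (Thm.~\ref{thm:pairs})\\
Other unbounded rules & NP-c & ? & ?\\
\bottomrule
\end{tabular}
\caption{Possible winners on partial chains. Bold entries are proved here. A question mark denotes a class of rules that we do not classify.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} compares our results with those of \cite{CK}.
\begin{itemize}
\item For all bounded pure rules and for the Borda count, requiring the voters to agree does not change the complexity of PW on partial chains.
\item For one explicit pure rule, hardness persists when the voters agree and each reports at most one comparison.
\end{itemize}

The main open question is whether Theorem~\ref{thm:bounded} extends to all pure rules other than plurality and veto. Our two ways of enforcing scores use either a long block or equally spaced values, and the number of votes in both grows with the score values. Rules such as $(2^{m-1},\ldots,2,1)$ therefore call for another argument. It would also be interesting to determine, for each rule, the least chain length at which PW becomes hard.

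\end{document}
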